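# Limits of the Effective Alignment Dimension: Universal Gradient Inner Products and a Golden-Ratio Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective-alignment certificate of Zhang et al. (2026) bounds the probability that training and test gradient averages have a nonpositive inner product. It applies a scalar inequality to a statistic built from i.i.d. vectors, and we ask how much this loses. Our main construction shows that the pairwise inner products of i.i.d. vectors can be asymptotically independent with any prescribed law of nonnegative mean. Convergence holds in the $p$-Wasserstein metric for $p<3$, and the threshold $3$ is sharp. Consequently, with one training and one test example, the certificate is exactly optimal at every admissible pair of effective dimensions. It is optimal to first order for all equal sample sizes. For unequal sizes, the largest possible first-order improvement is exactly the golden ratio. The asymptotically minimax split of a sampling budget is also in the golden ratio, although the certificate favors an even split. Finally, we bound the width needed to approach the worst case.

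## 1 Introduction

A residual block inserted into a trained network is useful only if the direction chosen on training data also lowers the loss on new data. In the expansion framework of Cheng et al. (2026), this is decided to first order by the inner product of two averaged activation gradients. Zhang et al. (2026) compute its mean and variance and apply Cantelli's inequality. The resulting certificate depends on the two sample sizes and on two effective dimensions of the gradient distribution.

Cantelli's inequality is sharp for arbitrary scalar variables, but an inner product of i.i.d. vectors obeys further constraints. For example, its third moment is nonnegative. When all gradient noise is orthogonal to the mean and the certificate is below $1/2$, this rules out Cantelli's extremal distribution at every width. One might therefore expect the vector structure to yield a better certificate.

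We show that these constraints disappear in the limit, as long as only moments of order below three are tracked. The construction starts from the code of circles in a finite plane. Its inner product equals $1$ most of the time, equals $0$ occasionally, and is large very rarely. Tensor powers turn the occasional zeros into an exponential waiting time, from which any target law can be assembled. The rare large values contribute negligibly to the $p$th moment for $p<3$.

For unequal sample sizes, the certificate does lose a constant factor. An outlier just large enough to reverse the smaller sample's average cannot reverse the larger one. An outlier that can reverse either average uses more variance than the smaller sample requires. Balancing the two cases produces the golden ratio.

**Contributions.** ❶ We characterize the Wasserstein limits of inner products of i.i.d. vectors for all orders below three. ❷ We deduce that the alignment certificate is exactly optimal for single examples and first-order optimal for equal samples. ❸ We find the sharp large-sample constant for unequal samples and the minimax sample allocation. ❹ We bound the gain available from knowing the width, with matching orders for an infinite family of effective dimensions.

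## 2 Related Work

Sharp Chebyshev-type inequalities are classical when the joint law is constrained only by moments (Marshall and Olkin 1961; Vandenberghe, Boyd, and Comanor 2007). Luthra, Salunkhe, and Galanti (2026) use scalar sharpness in this way for few-shot classification. Such arguments do not produce independent vectors with a common law.

Aldous, Blanc, and Curien (2024) ask which laws arise as the distance between two i.i.d. points of a general metric space. Our first theorem answers an approximate version of that question for Euclidean inner products. Gaussian limits of Gram matrices are well known (e.g., Bubeck et al. 2016). Weak approximation of other laws follows from a folklore argument: take a large random symmetric matrix and add a multiple of the identity. That diagonal inflates the variance by a constant factor, so it cannot establish sharpness of a variance bound.

The closest constructions are strongly regular graphs with very asymmetric spectra (Denniston 1969; Davis et al. 2023). Graphs of this kind are used in work on discrepancy and square energy (Räty, Sudakov, and Tomon 2023; Elphick and Linz 2023; S. Zhang 2024). They yield two-point limit laws with special weights, such as reciprocals of primes. Our building block is the classical elliptic-quadric two-weight code (Calderbank and Kantor 1986). The third-moment obstruction is related to dense Alon–Boppana bounds (Balla 2021; Räty, Sudakov, and Tomon 2023). To our knowledge, the passage to arbitrary laws and the optimality results for the certificate are new.

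## 3 Assumptions and Notation

### 3.1 Basic Assumptions

We use the sampling model of Zhang et al. (2026).

**Assumption 1 (Sampling model).** The activation gradient $q\in\mathbb R^N$ has finite second moment, mean $\bar\mu\ne0$, and covariance $\Sigma$. The vectors $\mu_M$ and $g_K$ are averages of two independent i.i.d. samples of $q$, of sizes $M$ and $K$.

The problem is scale invariant and symmetric in the two samples, so we take $\|\bar\mu\|=1$ and $M\le K$. A prime denotes an independent copy. Convergence in the Wasserstein metric $W_p$ means convergence in law together with convergence of $p$th absolute moments.

### 3.2 Key Worst-Case Quantities

It is convenient to invert the two effective dimensions:
$$a:=1/d_\parallel=\bar\mu^\top\Sigma\bar\mu,\qquad b:=1/d_2=\operatorname{tr}(\Sigma^2).$$
A pair $(a,b)$ occurs exactly when $a\ge0$ and $b\ge a^2$. We call such pairs *admissible*.

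Theorem 1 of Zhang et al. (2026) states that $\mu_M^\top g_K$ has mean $1$ and variance
$$\Xi:=\Big(\frac1M+\frac1K\Big)a+\frac b{MK},$$
and hence that
$$\Pr(\mu_M^\top g_K\le0)\le B_{\rm exact}:=\frac{\Xi}{1+\Xi}.$$

Let $P_N^*(M,K;a,b)$ be the supremum of this probability over laws on $\mathbb R^N$ with parameters $(a,b)$, and put $P^*:=\sup_NP_N^*$. Thus $P^*$ is the smallest valid certificate that depends only on $M,K,d_\parallel,d_2$.

Finally, define
$$\kappa:=\max\Big\{\frac1M,\frac{M+K}{K^2}\Big\},\qquad \Gamma:=\kappa a+\frac b{MK},\qquad \varphi:=\frac{1+\sqrt5}2 .$$
With $\rho=M/K$, we have $\kappa/(1/M+1/K)=\max\{1/(1+\rho),\rho\}$. Therefore
$$\Xi/\varphi\le\Gamma\le\Xi,\tag{1}$$
and $\Gamma=\Xi$ when $M=K$ or $a=0$.

## 4 Main Results

### 4.1 Main Theorems

The first result is the construction behind our lower bounds. All proofs are in the supplementary material.

**Theorem 1 (Universality of inner products).** *Let $1\le p<3$, and let $\nu$ be a law on $\mathbb R$ with finite $p$th moment and mean $m\ge0$. There is a sequence of finitely supported random vectors $q$ with the following properties.*

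1. *Each has constant norm and satisfies $q^\top\mathbb Eq=m$ almost surely.*
2. *For every fixed $n$, the array $(q_i^\top q_j)_{1\le i<j\le n}$ formed from i.i.d. copies converges in $W_p$ to an array of independent variables with law $\nu$.*

*Property 2 is impossible if $m<0$. For every $p\ge3$, it is impossible for some two-point law with positive mean.*

In particular, $\mu_M^\top g_K$ can imitate the average of $MK$ independent scalars of any law with positive mean and finite variance, although only $M+K$ vectors are sampled. The case $p=2$ gives the next result.

**Theorem 2 (Optimality of the certificate).** *For every admissible $(a,b)$,*
$$P^*(1,1;a,b)=B_{\rm exact}=\frac{2a+b}{1+2a+b}.\tag{2}$$
*For all sample sizes,*
$$P^*(M,K;a,b)\ge\max\{\Gamma-10\Gamma^2,\ B_{\rm exact}/36\}.\tag{3}$$
*In particular, if $M=K$ or $a=0$, then $\Xi-10\Xi^2\le P^*\le B_{\rm exact}\le\Xi$.*

So for equal samples, neither noise term in $\Xi$ can be given a smaller coefficient. The conclusions also apply to the simplified certificate based on $d_{\rm align}=\min\{d_\parallel,d_2\}$ whenever $d_{\rm align}\ge1$. In that range, $a=b=1/d_{\rm align}$ is admissible and the two certificates coincide.

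For unequal samples, the smaller coefficient $\kappa$ in (3) is the correct one.

**Theorem 3 (Sharp constant for unequal samples).** *For $0<\eta<1/4$,*
$$P^*(M,K;a,b)\le\frac{\kappa a}{(1-4\eta)^2}+\frac{3a^2}{\eta^4M^2}+\frac b{\eta^2MK}.\tag{4}$$
*Consequently, for fixed admissible $(a,b)$ with $a>0$, as $M\to\infty$ and uniformly in $K\ge M$,*
$$P^*=\frac{1+O(M^{-1/5})}{d_\parallel}\max\Big\{\frac1M,\frac{M+K}{K^2}\Big\}.$$

Once $K\ge\varphi M$, further growth of the larger sample has no first-order effect.

**Corollary 4 (Golden-ratio gap and allocation).** *Taking the supremum over all sample sizes and admissible pairs,*
$$\lim_{\delta\downarrow0}\ \sup_{0<\Xi\le\delta}\frac{B_{\rm exact}}{P^*}=\varphi .$$
*Moreover, fix an admissible pair with $a>0$, and let the budget $n=M+K$ tend to infinity. Every allocation minimizing $P^*$ satisfies*
$$K/M\to\varphi,\qquad P^*\sim\frac{\varphi^2}{n\,d_\parallel}.$$
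*The balanced allocation has $P^*\sim4/(n\,d_\parallel)$.*

Zhang et al. (2026) show that a balanced allocation minimizes their simplified bound. The worst-case probability itself has a different minimizer. The golden-ratio split reaches the same small failure probability with a fraction $\varphi^2/4\approx0.65$ of the data.

### 4.2 The Role of Width

The supremum in (2) ranges over all widths. A certificate that also uses $N$ can improve on it by exactly
$$\Delta_N(a,b):=\frac{2a+b}{1+2a+b}-P_N^*(1,1;a,b).$$

**Theorem 5 (Width of the worst case).** *Implied constants below may depend on $(a,b)$.*

1. *For every admissible pair, $\Delta_N(a,b)=O\big(e^{-\frac13\sqrt{\log N}}\big)$.*
2. *If $0<b<1$ and $N\ge2$, then $\Delta_N(0,b)\ge b^{3/2}(1-b)^2/(200\sqrt N)$.*
3. *If $1+1/b$ is an odd prime, then $\Delta_N(0,b)=O(N^{-1/2})$.*

Thus quasi-polynomial width in $1/\varepsilon$ always suffices to come within $\varepsilon$ of the certificate. For $d_\parallel=\infty$ and $1<d_2<\infty$, no finite width attains it. If in addition $d_2+1$ is prime, the required width has order exactly $\varepsilon^{-2}$.

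## 5 Numerical Illustration

We evaluate the formulas at $d_\parallel=11.740$ and $d_2=9.525$, the values that Zhang et al. (2026) report for their width-3072 Transformer. We ran no new experiments.

| $M=K$ | Lower bound on $P^*$ | $B_{\rm exact}$ |
|---|---|---|
| 1 | 21.6% | 21.6% |
| 8 | 1.76% | 2.24% |
| 16 | 0.98% | 1.09% |
| 64 | 0.261% | 0.268% |

At $M=K=8$, they observe misalignment below 0.1%. No valid bound based only on the sample sizes and these two effective dimensions can certify a rate that low.

## 6 Conclusion

Below the third moment, a nonnegative mean is the only constraint on the limiting law of an inner product of i.i.d. vectors. This makes the effective-alignment certificate exactly optimal for single examples and first-order optimal for equal samples. Unequal samples allow a first-order improvement by at most the golden ratio, and that factor is attained.

Three questions remain open: the exact value of $P^*$ beyond $M=K=1$, its first-order constant when $M\ne K$ and the two noise terms are comparable, and the sharp width rate for general $(a,b)$.

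## References

- Aldous, D. J.; Blanc, G.; and Curien, N. 2024. The distance problem on measured metric spaces. arXiv:2403.10926.
- Balla, I. 2021. Equiangular lines via matrix projection. arXiv:2110.15842.
- Bubeck, S.; Ding, J.; Eldan, R.; and Rácz, M. 2016. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* 49.
- Calderbank, R.; and Kantor, W. 1986. The geometry of two-weight codes. *Bull. London Math. Soc.* 18.
- Cheng, D.; et al. 2026. A qualitative test-risk mechanism for scaling behavior in normalized residual networks. arXiv:2605.08297.
- Davis, J. A.; Huczynska, S.; Johnson, L.; and Polhill, J. 2023. Denniston partial difference sets exist in the odd prime case. arXiv:2311.00512.
- Denniston, R. 1969. Some maximal arcs in finite projective planes. *J. Combin. Theory* 6.
- Elphick, C.; and Linz, W. 2023. Symmetry and asymmetry between positive and negative square energies of graphs. arXiv:2311.11530.
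- Hoffmann-Jørgensen, J. 1974. Sums of independent Banach space valued random variables. *Studia Math.* 52.
- Luthra, A.; Salunkhe, Y.; and Galanti, T. 2026. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530.
- Marshall, A. W.; and Olkin, I. 1961. Game theoretic proof that Chebyshev inequalities are sharp. *Pacific J. Math.* 11.
- Räty, E.; Sudakov, B.; and Tomon, I. 2023. Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv:2311.02070.
- Vandenberghe, L.; Boyd, S.; and Comanor, K. 2007. Generalized Chebyshev bounds via semidefinite programming. *SIAM Review* 49.
- Zhang, J.; Liu, Z.; Yan, Z.; Zhang, Y.; Tan, G.; Liu, F.; and Cheng, D. 2026. Mechanisms of width scaling in normalized residual networks: The effective alignment dimension. arXiv:2607.24887.
- Zhang, S. 2024. Extremal values for the square energies of graphs. arXiv:2409.15504.

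# Supplementary Material

## A Proof of Theorem 1

**The circle code.** Let $r\equiv3\pmod4$ be prime, and let $\Omega=\mathbb F_r^2\cup\{\infty\}$. For $w=(c_0,c_1,c_2,c_3)\in\mathbb F_r^4$, define $f_w:\Omega\to\mathbb F_r$ by
$$f_w(x,y)=c_0(x^2+y^2)+c_1x+c_2y+c_3,\qquad f_w(\infty)=c_0 .$$
We count its zeros for $w\ne0$.

- If $c_0\ne0$, completing squares gives an equation $x^2+y^2=c$. The left side is the norm form of $\mathbb F_{r^2}$, so there is one zero if $c=0$ and there are $r+1$ otherwise.
- If $c_0=0$ and $(c_1,c_2)\ne0$, there are $r+1$ zeros.
- If only $c_3$ is nonzero, the only zero is $\infty$.

Put $\xi(w):=(\#\{z:f_w(z)=0\}-1)/r$. Then $\xi\in\{0,1,r\}$, and for uniform $w$,
$$\Pr(\xi=0)=\frac{(r-1)(r^2+1)}{r^4},\qquad\Pr(\xi=r)=\frac1{r^4},\qquad\theta:=\mathbb E\xi=1-\frac1r+\frac1{r^2}.\tag{5}$$

Define $u(w)\in\mathbb R^{\Omega\times\mathbb F_r}$ by
$$u(w)_{z,c}=r^{-1/2}\big(\mathbf 1\{f_w(z)=c\}-1/r\big).$$
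Each $f_w(z)$ is uniform, so $\mathbb Eu=0$. Since $f_w$ is linear in $w$,
$$u(w)^\top u(w')=\frac1r\sum_{z\in\Omega}\Big(\mathbf 1\{f_{w-w'}(z)=0\}-\frac1r\Big)=\xi(w-w')-\theta.\tag{6}$$

**Tensor powers.** Let $w_1,w_2,\dots$ be independent and uniform. Set
$$V_k=\bigotimes_{l=1}^k\big(\sqrt\theta,\,u(w_l)\big),\qquad U_k=V_k-\mathbb EV_k .$$
Centering only removes the constant coordinate $\theta^{k/2}$. Writing $\xi_l=\xi(w_l-w_l')$ and $\Pi_k=\xi_1\cdots\xi_k$, we obtain from (6)
$$U_k^\top U_k'=\Pi_k-\theta^k,\qquad\|U_k\|^2=r^k-\theta^k.\tag{7}$$

Let $T=\min\{l:\xi_l\ne1\}$ and $s=\Pr(\xi=1)=1-1/r+O(r^{-2})$. Since $p<3$, we have $s+r^{p-4}\le1$ for large $r$. Also, $\Pi_k=1$ on $\{T>k\}$. Hence
$$\mathbb E\big|\Pi_k-\mathbf 1\{T>k\}\big|^p=(s+r^{p-4})^k-s^k\le kr^{p-4}.\tag{8}$$
For $k=O(r)$, this tends to zero as $r\to\infty$.

**Independent waiting times.** Take $n$ independent copies of the sequence $(w_l)$. Each pair $e$ of copies has its own time $T_e$. At a fixed level $l$, the differences belonging to two distinct pairs are independent, even if the pairs share an index.

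By the Bonferroni inequalities, any $d$ specified pairs all have $\xi_l=1$ with probability $1-d/r+O_n(r^{-2})$. Fix numbers $t_e\ge0$, and let $d_l=\#\{e:l\le t_er\}$. The levels are independent, so
$$\Pr(T_e>t_er\text{ for all }e)=\prod_{l\le r\max_et_e}\Big(1-\frac{d_l}r+O_n(r^{-2})\Big)\longrightarrow\exp\Big(-\sum_et_e\Big).$$
Thus the variables $T_e/r$ converge jointly to independent standard exponentials.

**Assembling the target law.** First suppose that $\nu$ has finite support $z_0<\dots<z_J$. For $1\le j\le J$, put
$$\delta_j=z_j-z_{j-1},\qquad t_j=-\log\nu([z_j,\infty)),\qquad k_j=\lfloor t_jr\rfloor.$$
The function $\Phi(t)=z_0+\sum_j\delta_j\mathbf 1\{t>t_j\}$ maps a standard exponential to a variable with law $\nu$. In particular, $m=z_0+\sum_j\delta_je^{-t_j}$.

Using the same sequence $(w_l)$ in every block, define
$$q=\big(\sqrt m,\ \sqrt{\delta_1}\,U_{k_1},\ \dots,\ \sqrt{\delta_J}\,U_{k_J}\big).$$
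This vector has finite support and satisfies Property 1. By (7),
$$q^\top q'=m+\sum_j\delta_j\big(\Pi_{k_j}-\theta^{k_j}\big).$$
By (8) and $\theta^{k_j}\to e^{-t_j}$, the difference $q^\top q'-\Phi(T/r)$ tends to zero in $L^p$. The function $\Phi$ is bounded and has finitely many discontinuities. Property 2 therefore follows from the joint limit of the $T_e/r$.

For general $\nu$, conditional expectations on refining finite partitions give finitely supported laws with mean $m$ that converge to $\nu$ in $W_p$. Their finite product laws converge as well. A diagonal sequence has both properties.

**Necessity.** Let $j\in\{1,3\}$ and suppose $\mathbb E|q^\top q'|^j<\infty$. Dominated convergence gives
$$\mathbb E(q^\top q')^j=\lim_{L\to\infty}\big\|\mathbb E\big[q^{\otimes j}\mathbf 1\{\|q\|\le L\}\big]\big\|^2\ge0.$$
This inequality passes to $W_p$ limits when $p\ge j$. Taking $j=1$ excludes $m<0$. Taking $j=3$ excludes the law with mass $4/5$ at $1$ and mass $1/5$ at $-2$, whose mean is $2/5$ and whose third moment is $-4/5$. ∎

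## B Proof of Theorem 2

We first record how to match prescribed effective dimensions exactly.

**Proposition 6 (Adjusting the parameters).**

1. *The quantity $P^*$ is nondecreasing in each of the coordinates $(a,\ b-a^2)$.*
2. *With $b_0=(b-a^2)/(1+a)^2$, we have $\Delta_N(a,b)\le\Delta_N(0,b_0)$.*
3. *Let $U\in\mathbb R^{N-1}$ be centered and finitely supported, and let $h=U^\top U'$ satisfy $\mathbb Eh^2>0$. For every $b>0$,*
$$P_N^*(1,1;0,b)\ge\min\{1,\,b/\mathbb Eh^2\}\Pr(h\le-1).$$

*Proof.* (1) Let $q$ have parameters $(a_1,b_1)$, with $a_1\le a$ and $b_1-a_1^2\le b-a^2$. Replace it by $(q+X\bar\mu,\ Y)$, where $q,X,Y$ are independent, $X$ and $Y$ are centered, and
$$\mathbb EX^2=a-a_1,\qquad(\mathbb EY^2)^2=(b-a^2)-(b_1-a_1^2).$$
The new parameters are $a$ and $b_1+2a_1(a-a_1)+(a-a_1)^2+(\mathbb EY^2)^2=b$. Choose $X$ and $Y$ to be symmetric three-point variables that vanish with probability at least $1-\varepsilon$. The misalignment probability changes by at most $2(M+K)\varepsilon$, and $\varepsilon$ is arbitrary.

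(2) Let $q_0$ have parameters $(0,b_0)$. Put $q=\zeta q_0$, where the independent scalar $\zeta$ equals $1+a$ with probability $1/(1+a)$ and is zero otherwise. Then $\bar\mu^\top q=\zeta$ has variance $a$, and
$$\mathbb E(q^\top q')^2=(1+a)^2(1+b_0)=1+2a+b.$$
So $q$ has parameters $(a,b)$. Passing from $q_0$ to $q$ divides both $\Pr(q^\top q'>0)$ and $1-B_{\rm exact}$ by $(1+a)^2$. Their difference therefore does not increase.

(3) The vector $(1,U)$ has parameters $(0,\mathbb Eh^2)$, and its misalignment event is $\{h\le-1\}$. If $\mathbb Eh^2\le b$, scale $U$ up, which can only enlarge this event. Otherwise, multiply $U$ by an independent Bernoulli variable of mean $(b/\mathbb Eh^2)^{1/2}$. ∎

**Proof of (2).** By Proposition 6(2), we may assume $a=0$. The case $b=0$ is trivial. Otherwise, let $\nu$ put mass $b/(1+b)$ at $-(1+\varepsilon)$ and mass $1/(1+b)$ at $(1+\varepsilon)b$. This law has mean zero.

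Theorem 1 with $p=2$ gives centered vectors whose inner products $h$ satisfy
$$\mathbb Eh^2\to(1+\varepsilon)^2b,\qquad\liminf\Pr(h<-1)\ge\frac b{1+b}.$$
Apply Proposition 6(3) and let $\varepsilon\to0$. The reverse inequality is the certificate itself.

**Proof of (3).** Put $y=(b-a^2)/(MK)$ and $\gamma=\kappa a+y$. We first prove
$$P^*\ge\gamma-9\gamma^2.\tag{9}$$
We may assume $0<\gamma\le1/9$. Let $L=M$ if $\kappa=1/M$, which forces $M<K$, and let $L=K$ otherwise. Set
$$x=a/L,\qquad s=1+2\gamma,\qquad\tau=1+x/s.$$
Since $x+y\le\gamma$,
$$\tau^2+\frac ys\le1+\frac{2\gamma+\gamma^2}s<s,\qquad\tau+\frac{2y}s\le1+\frac{2\gamma}s<s.\tag{10}$$

*The distribution.* Let $I$ and $J$ be Bernoulli variables with means
$$\pi_1=\frac a{s^2L^2},\qquad\pi_2=\frac y{s^2MK}.$$
The variable $\zeta=\tau-sLI$ has mean $1$ and variance $(1-\pi_1)a$. The law $\nu$ of $y/s-sMKJ$ has mean $0$ and variance $(1-\pi_2)(b-a^2)$.

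Take $q=(\zeta,U)$, where $U$ is independent of $\zeta$ and runs through the sequence that Theorem 1 provides for $\nu$ and $p=2$. If $y=0$, take $U=0$. Far enough along the sequence, the parameters $(a_1,b_1)$ of $q$ satisfy
$$a_1\le a,\qquad b_1-a_1^2=\mathbb E(U^\top U')^2\le b-a^2.$$
Moreover, $\mu_M^\top g_K$ converges in law to
$$Z=\Big(\tau-\frac{sL}M\sum_{i\le M}I_i\Big)\Big(\tau-\frac{sL}K\sum_{j\le K}\widetilde I_j\Big)+\frac ys-s\sum_{i,j}J_{ij}.$$
Here all indicators are independent, with $I_i,\widetilde I_j$ distributed as $I$ and $J_{ij}$ as $J$. Proposition 6(1) and the portmanteau theorem give $P^*\ge\Pr(Z<0)$.

*The failure event.* Call the $I_i$ and $J_{ij}$ *active*. If $L=K$, call the $\widetilde I_j$ active too. In both cases, the means of the active indicators sum to $\lambda=\gamma/s^2$. Exactly one of them equals $1$ with probability at least $\lambda(1-\lambda)$.

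If $L<K$, also require the second bracket in $Z$ to be at least $1/2$. This event is independent of the active indicators. By Chebyshev's inequality, its probability is at least $1-4a/K\ge1-4\gamma$.

On the resulting event there are two cases, and (10) applies to each.

- If the nonzero active indicator is some $J_{ij}$, both brackets lie in $[1/2,\tau]$. Then $Z\le\tau^2+y/s-s<0$.
- Otherwise, one bracket is at most $\tau-s<0$ and the other is at least $1/2$. Then $Z\le(\tau-s)/2+y/s<0$.

Since $s^{-2}\ge1-4\gamma$, we obtain $\Pr(Z<0)\ge\gamma(1-\gamma)(1-4\gamma)^2$. This proves (9).

*Comparison with $\Gamma$.* Because $a^2/(MK)\le\gamma^2$, we have $\gamma\le\Gamma\le\gamma+\gamma^2$. Hence (9) gives $P^*\ge\Gamma-10\Gamma^2$.

If $\gamma\le1/18$, then (1) gives $\Xi\le2\gamma$, so $P^*\ge\gamma/2\ge B_{\rm exact}/4$. If $\gamma>1/18$, scale $a$ and $b-a^2$ down until $\gamma=1/18$. Proposition 6(1) and (9) then give $P^*\ge1/36$. ∎

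## C Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Write $\mu_M^\top g_K=1-F-G+H$, where
$$F=1-\bar\mu^\top\mu_M,\qquad G=1-\bar\mu^\top g_K,\qquad H=(\mu_M-\bar\mu)^\top(g_K-\bar\mu).$$
Their second moments are $a/M$, $a/K$, and $b/(MK)$. Misalignment implies at least one of the events
$$\{H\le-\eta\},\quad\{F\ge\eta,\ G\ge\eta\},\quad\{F\ge1-2\eta\},\quad\{G\ge1-2\eta\}.$$
By Chebyshev's inequality and the independence of $F$ and $G$, the first two have probabilities at most $b/(\eta^2MK)$ and $a^2/(\eta^4MK)$.

For the last two, we use the stopping argument of Hoffmann-Jørgensen (1974). Let $S_k$ be the partial sums of independent copies of $X=1-\bar\mu^\top q$. Suppose that $S_n\ge(1-2\eta)n$ and that all $n$ summands are below $(1-4\eta)n$. At the first index $k$ with $S_k\ge\eta n$, we have $S_k<(1-3\eta)n$, and hence $S_n-S_k>\eta n$.

By Kolmogorov's inequality, the level $\eta n$ is reached with probability at most $a/(\eta^2n)$. Given the first such index, Chebyshev's inequality bounds the probability of the remaining increase by the same quantity. Thus
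$$\Pr\big(S_n\ge(1-2\eta)n\big)\le n\Pr\big(X\ge(1-4\eta)n\big)+\frac{a^2}{\eta^4n^2}.$$

Apply this with $n=M$ and $n=K$. The definition of $\kappa$ gives, for every real $t$,
$$M\mathbf 1\{t\ge M\}+K\mathbf 1\{t\ge K\}\le\kappa t^2 .$$
Substituting $t=X/(1-4\eta)$ and taking expectations bounds the sum of the two leading terms by $\kappa a/(1-4\eta)^2$. Adding all contributions and using $M\le K$ proves (4).

For the asymptotic upper bound, take $\eta=M^{-1/5}$ and use $\kappa\ge1/M$. The matching lower bound follows from (3), since $\kappa a\le\Gamma=O(1/M)$. ∎

**Proof of Corollary 4.** If $0<\Xi\le\delta<1/10$, then (1) and (3) give $B_{\rm exact}/P^*\le\varphi/(1-10\delta)$. By Theorem 3, the ratio tends to $\varphi$ when $(a,b)$ is fixed with $a>0$, $M\to\infty$, and $K/M\to\varphi$.

For the allocation, the balanced split has $P^*=O(1/n)$. Every split has $P^*\ge a/(36(M+a))$ by (3). So minimizing splits have $M\to\infty$, and Theorem 3 applies to them. With $\rho=M/K$,
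$$n\kappa=\max\{1+1/\rho,\ (1+\rho)^2\}.$$
The first term decreases in $\rho$ and the second increases. They meet at $\rho=1/\varphi$, with value $\varphi^2$. At $\rho=1$, the maximum is $4$. ∎

## D Proof of Theorem 5

**Part 1.** By Proposition 6(2), assume $a=0$ and $b>0$. Use the notation of Appendix A, with $k=\lfloor r\log(1+b)\rfloor$. By (5), the variables $\chi_l=\xi_l/\theta-1$ are independent and centered, with variance $\sigma^2=1/r+O(r^{-2})$. Put
$$h=\Pi_k/\theta^k-1=\sum_{\emptyset\ne S\subseteq[k]}\ \prod_{l\in S}\chi_l .$$
Then
$$\mathbb Eh^2=(1+\sigma^2)^k-1=b+O(1/r),\qquad\Pr(h=-1)=\frac b{1+b}+O(1/r).$$

Let $\widetilde h$ retain the terms with $|S|\le J:=\lceil\log r\rceil$. The terms are orthogonal and $k\sigma^2$ is bounded. For large $r$, therefore,
$$\mathbb E\widetilde h^2\le\mathbb Eh^2,\qquad\mathbb E(h-\widetilde h)^2\le\sum_{i>J}\frac{(k\sigma^2)^i}{i!}\le r^{-3}.$$
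In particular, $|h-\widetilde h|\le1/r$ with probability at least $1-1/r$.

By (6), $\widetilde h$ is the inner product of two copies of the centered vector
$$\bigoplus_{1\le|S|\le J}\ \bigotimes_{l\in S}\theta^{-1/2}u(w_l).$$
Its dimension is at most $(1+k(r^3+r))^J\le e^{6\log^2r}$ for large $r$. Applying Proposition 6(3) to $\widetilde h/(1-1/r)$ gives $\Delta_N=O(1/r)$ whenever $N\ge1+e^{6\log^2r}$.

Put $R=\exp\sqrt{(\log N)/7}$. For large $N$, the prime number theorem for arithmetic progressions supplies a prime $r\equiv3\pmod4$ in $[R/2,R]$. This proves Part 1.

**Part 2.** Write $q=\bar\mu+U$. Since $a=0$, we have $q^\top q'=1+h$, where $h=U^\top U'$ satisfies $\mathbb Eh=0$ and $\mathbb Eh^2=b$. Define the slack in Cantelli's inequality by
$$\psi=(h-b)^2-(1+b)^2\mathbf 1\{h\le-1\}\ge0.$$
Its expectation is
$$D:=\mathbb E\psi=(1+b)^2\big(B_{\rm exact}-\Pr(h\le-1)\big).$$
Checking $h>-1$ and $h\le-1$ separately gives $|h|\le1+\sqrt\psi$.

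Expand $(h+1)(h-b)^2=h^3+Q$, where
$$Q=(1-2b)h^2+(b^2-2b)h+b^2.$$
Then $\mathbb EQ=b(1-b)$ and $Q\le\frac32(h^2+1)\le5+3\psi$.

For $L>0$, let $\mathcal G=\{\|U\|^2\le L,\ \|U'\|^2\le L\}$. We use three facts.

- Since $\operatorname{tr}\Sigma\le\sqrt{Nb}$, Markov's inequality gives $\Pr(\mathcal G^c)\le2\sqrt{Nb}/L$.
- We have $\mathbb E[h^3\mathbf 1_{\mathcal G}]=\|\mathbb E[U^{\otimes3}\mathbf 1\{\|U\|^2\le L\}]\|^2\ge0$.
- On $\mathcal G$, we have $h\le L$, and hence $(h+1)(h-b)^2\le(L+1)\psi$.

Together they give
$$b(1-b)=\mathbb E[Q\mathbf 1_{\mathcal G}]+\mathbb E[Q\mathbf 1_{\mathcal G^c}]\le(L+4)D+10\sqrt{Nb}/L.$$
Choose $L=20\sqrt{Nb}/(b(1-b))\ge20$. Then
$$D\ge\frac{b(1-b)}{2(L+4)}\ge\frac{b^{3/2}(1-b)^2}{48\sqrt N}.$$
Dividing by $(1+b)^2\le4$ proves Part 2.

**Part 3.** Let $\ell=1+1/b$ and $s=\ell^j$ with $j\ge2$. Put $\lambda=s-s/\ell$ and $g=s^2/\ell-\lambda$. Theorem 5.2 of Davis et al. (2023) gives a strongly regular graph with parameters
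$$\big(s^3,\ \ d=g(s-1),\ \ \lambda+g(s/\ell-2),\ \ g(s/\ell-1)\big).$$
Its adjacency matrix $A$ has eigenvalues $\lambda$ and $-g$ on $\mathbf 1^\perp$.

Set $c=(d-\lambda)/s^3=1/\ell+O(1/s)$, and consider
$$\frac{\lambda I-A+c\mathbf 1\mathbf 1^\top}{1-c}.$$
This matrix is a positive multiple of the projection onto the $(-g)$-eigenspace. Its rank is at most $\operatorname{tr}(A^2)/g^2=O(s^2)$, and it annihilates $\mathbf 1$. It is therefore the Gram matrix of $s^3$ vectors in dimension $O(s^2)$ that sum to zero.

Let $U$ be uniform on these vectors. Then $h=U^\top U'$ equals $-1$ on edges, $c/(1-c)$ on nonedges, and $O(s)$ on the diagonal. The diagonal has probability $s^{-3}$, so
$$\Pr(h=-1)=\frac b{1+b}+O(1/s),\qquad\mathbb Eh^2=b+O(1/s).$$
Proposition 6(3) gives a gap of $O(1/s)$ at width $O(s^2)$. Consecutive values of $s$ differ by the fixed factor $\ell$, which proves Part 3. ∎

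## E Realization in a Normalized Network

All distributions in our lower bounds have finite support. Each can be realized as an activation-gradient law with one extra coordinate.

**Proposition 7 (Realization with RMS normalization and cross-entropy).** *If $q\in\mathbb R^N$ has finite support, then $(0,q)$ is the activation gradient at the input of an RMS normalization followed by a linear softmax head.*

*Proof.* Let $q$ take the values $v_1,\dots,v_C$, and draw the label $y$ so that $v_y$ has the law of $q$. Let the hidden state be $z=\sqrt{N+1}\,e_0\in\mathbb R^{N+1}$. At this point, the Jacobian of $z\mapsto\sqrt{N+1}\,z/\|z\|$ is the projection onto $e_0^\perp$.

Give the head the rows $W_c=-(0,v_c)$ for $1\le c\le C$, and one further row $W_0=-\sum_{c\ge1}W_c$. All logits vanish, so the softmax is uniform. The rows sum to zero, so the cross-entropy gradient with respect to $z$ is $-W_y=(0,v_y)$. ∎

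These models satisfy Assumption 1, so the lower bounds apply to every certificate derived from that assumption. We do not claim that ordinary training produces them.
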